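\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Cad}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of well-posedness and optimality conditions\\
for nonlocal time-delayed feedback in the Schl\"ogl model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal choice of the kernel in a Pyragas type controller is considered for
the Schl\"ogl model. The domain is bounded, Lipschitz and of dimension at most
three, the boundary condition is of Neumann type, the time horizon is finite and
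the history is continuous. Nestler, Sch\"oll and Tr\"oltzsch showed that the
state is well defined and depends smoothly on the kernel, that an optimal kernel
exists if their admissible set is nonempty, and that it obeys first order
optimality conditions. We derive these results from one estimate for a linear
delay equation, which is proved by an explicit supersolution. The only result
quoted on partial differential equations concerns the linear heat equation. No
truncation, approximation or compactness argument for the states is needed. The
gradient formulas for step kernels follow from the one for general kernels.
\end{abstract}

\section{Introduction}

This paper is concerned with the Schl\"ogl equation under the feedback
\begin{equation}\label{E:feedback}
 \kappa\left(\int_0^T g(\tau)\,u(x,t-\tau)\,d\tau-u(x,t)\right),
\end{equation}
where $u$ is the state, $\kappa$ is a real gain and the kernel $g$ weights the
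delays. If all weight is put on a single delay, one recovers the controller of
Pyragas \cite{Pyr}.

Nestler, Sch\"oll and Tr\"oltzsch \cite{NST} asked for the kernel that brings $u$
closest to a prescribed pattern. Their main result is that this problem is well
posed and that its solutions satisfy an optimality system. It has four parts:
unique solvability of the state equation \cite[Thm.~1]{NST}, $C^2$ dependence of
the state on the kernel \cite[Thm.~2]{NST}, existence of an optimal kernel
\cite[Thm.~3]{NST}, and the necessary conditions \cite[Sect.~4.4]{NST}. We prove
all four under the assumptions of \cite{NST}, as Theorems
\ref{T:state}--\ref{T:opt}. Theorem \ref{T:step} is their result on step
kernels. We use the space $W(0,T)$ in its standard meaning. The definition
printed in \cite{NST} asks for more time regularity, and Remark \ref{R:W} shows
that the state has this regularity exactly when its initial value is in
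$H^1(\Omega)$.

The proofs in \cite{NST} rest on an earlier analysis of the FitzHugh--Nagumo
system, on the differentiability of the semilinear solution operator, and on
H\"older estimates. The closest later work is by Casas, Mateos and Tr\"oltzsch
\cite{CMT}, who admit measures as kernels. They construct the state from the
theory of monotone semilinear equations, H\"older estimates, Schauder's theorem
and an approximation of the initial value. Separate energy arguments then give
uniqueness, a priori bounds and continuity under weak$^*$ convergence of the
kernel. We also refer to \cite{CMT2} for the optimization of discrete delays, and
to \cite{Ish,Shi} for recent results on measure-valued delays in Hilbert space
settings.

What is new here is the proof. The derivative of the state equation and the
difference of two state equations are linear equations of the same form. Lemma
\ref{L:key} solves this linear equation, with a bound that involves only a
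\emph{lower} bound of its coefficient. It follows that the nonlinear operator is
injective and has open and closed range. In this way the implicit function
theorem, which is needed anyway for differentiability, also produces the state.
The same lemma gives the a priori bound, the passage to the limit in a minimizing
sequence, and the adjoint state. Step kernels require no further differential
equation.

Several ingredients are borrowed. From \cite{CMT} we take the representation of
\eqref{E:feedback} by a measure, the use of the implicit function theorem in the
graph space of the heat operator, and the dominated convergence step in Theorem
\ref{T:exist}. Exponentially weighted norms go back to Bielecki \cite{Bie}, and
the shift by a large constant comes from the method of sub- and supersolutions
\cite{Sat}. The argument with an open and closed range is classical in global
inversion, cf.\ \cite[Ch.~3]{AP}; a global implicit function theorem was applied
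to Volterra systems in \cite{Idc}. The Lagrange multiplier is found as in the
bathtub principle \cite[Thm.~1.14]{LL}.

\section{The feedback model}

\noindent\textbf{Assumptions.} Throughout, $\Omega\subset\R^N$, $N\le3$, is a
bounded Lipschitz domain, $0<T<\infty$, $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$. The history $u_0$ belongs to
$C(\bar\Omega\times[-T,0])$. The reaction term is
\[
 R(u)=\rho\,(u-u_1)(u-u_2)(u-u_3),\qquad \rho>0,\quad u_1\le u_2\le u_3 .
\]
We fix $r_0>0$ with $R'\ge-r_0$ on $\R$, and an exponent $p\in(5/2,\infty)$. The
norm of $L^p(Q)$ is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum norm.
\medskip

For $\kappa\in\R$ and $g\in L^\infty(0,T)$, the feedback equation reads
\begin{equation}\label{E:state}
\begin{aligned}
 \partial_tu-\Delta u+R(u)&=\kappa\int_0^Tg(\tau)\,u(x,t-\tau)\,d\tau-\kappa u
   &&\text{in }Q,\\
 \partial_nu&=0&&\text{on }\Sigma,\\
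 u&=u_0&&\text{in }\Omega\times[-T,0].
\end{aligned}
\end{equation}
To write it more briefly, let
\[
 W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*),\qquad
 \Hh=\partial_t-\Delta .
\]
Here $\langle-\Delta y,v\rangle=\int_\Omega\nabla y\cdot\nabla v\,dx$ for all
$v\in H^1(\Omega)$, so that $\Hh$ includes the Neumann condition. Let $\M$ be the
Banach space of finite signed Borel measures on $[0,T]$ with the total variation
norm. For $m\in\M$ and $u\in C(\bar\Omega\times[-T,T])$ we put
\[
 (m*u)(x,t)=\int_{[0,T]}u(x,t-\tau)\,dm(\tau),\qquad (x,t)\in\bar Q .
\]
This function is continuous and bounded by $\|m\|\,\|u\|_\infty$. We study
\begin{equation}\label{E:general}
 \Hh u+R(u)-m*u=f\quad\text{in }Q,\qquad u=u_0\quad\text{for }t\le0,
\end{equation}
with $f\in L^p(Q)$. Equation \eqref{E:state} is the case $f=0$, $m=m_g$, where
\[
 m_g=\kappa\,(g\,d\tau-\delta_0)
\]
and $\delta_0$ is the Dirac measure at $0$.

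\section{Well-posedness of the state equation}

We quote the following facts on the linear heat equation.

\begin{proposition}\label{P:heat}
For $k\in\R$, $f\in L^p(Q)$ and $y_0\in C(\bar\Omega)$, the problem
$(\Hh+k)y=f$, $y(0)=y_0$, has a unique solution $y\in W(0,T)$. It is continuous
on $\bar Q$, and
\[
 \|y\|_{W(0,T)}+\|y\|_\infty\le c\,(\|f\|_p+\|y_0\|_\infty)
\]
with $c=c(k,p,\Omega,T)$. If $f\ge0$ and $y_0\ge0$, then $y\ge0$.
\end{proposition}

See \cite[Ch.~3]{Tro} for the statements on $W(0,T)$, and
\cite[Prop.~2.7(c), Thms.~3.2 and 3.3]{Nit} for the others. The latter paper
assumes $N\ge2$; for $N=1$ one adds a dummy space variable.

Let $S_kf$ denote the solution with $y_0=0$. Positivity, applied to
$w\pm S_kf$, gives the comparison principle: for $w\in W(0,T)\cap C(\bar Q)$ with
$\Hh w\in L^p(Q)$ and $w(0)\ge0$,
\begin{equation}\label{E:comp}
 |f|\le(\Hh+k)w\quad\Longrightarrow\quad|S_kf|\le w .
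\end{equation}
We work in the space
\[
 Y=\{y\in W(0,T):\ y(0)=0,\ \Hh y\in L^p(Q)\},\qquad\|y\|_Y=\|\Hh y\|_p .
\]
By Proposition \ref{P:heat}, $Y$ is isometric to $L^p(Q)$ and continuously
embedded in $W(0,T)\cap C(\bar Q)$. Its elements are extended by zero for $t<0$.

\begin{lemma}\label{L:key}
Let $r>0$, and let $a\in L^\infty(Q)$ and $m\in\M$ satisfy $a\ge-r$ and
$\|m\|\le r$. Then
\[
 L_{a,m}\,y=\Hh y+ay-m*y
\]
defines an isomorphism from $Y$ onto $L^p(Q)$, and
\begin{equation}\label{E:key}
 \|y\|_\infty\le c_r\,\|L_{a,m}\,y\|_p\qquad\text{for all }y\in Y,
\end{equation}
where $c_r$ depends only on $r$, $p$, $\Omega$ and $T$.
\end{lemma}

\begin{proof}
Let $X$ be the Banach space of all $y\in C(\bar Q)$ with $y(0)=0$, extended by
zero for $t<0$, with the norm $\|y\|_X=\max_{\bar Q}e^{-3rt}|y|$. Put
$k=\|a\|_\infty$. For $f\in L^p(Q)$, the solutions $y\in Y$ of $L_{a,m}y=f$ are
the fixed points in $X$ of
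\[
 \Phi(y)=S_k\big((k-a)y+m*y+f\big).
\]
We have
\begin{equation}\label{E:two}
 0\le k-a\le k+r,\qquad |m*y|\le r\,e^{3rt}\|y\|_X ,
\end{equation}
and hence $|(k-a)y+m*y|\le(k+2r)e^{3rt}\|y\|_X$. Since
$(\Hh+k)e^{3rt}=(k+3r)e^{3rt}$, it follows from \eqref{E:comp} that $\Phi$ is a
contraction with constant $(k+2r)/(k+3r)$. Thus the bounded operator $L_{a,m}$
is bijective, and so it is an isomorphism.

For a bound that does not involve $k$, set
\[
 v=S_{-r}|f|\ge0,\qquad A=\|v\|_\infty,\qquad w=v+Ae^{3rt}.
\]
Then $0\le w\le2Ae^{3rt}$ and $(\Hh-r)w=|f|+2rAe^{3rt}$. If $y\in X$ and
$|y|\le w$, then $\|y\|_X\le2A$, and \eqref{E:two} gives
\[
 |(k-a)y+m*y+f|\le(k+r)w+2rAe^{3rt}+|f|=(\Hh+k)w .
\]
By \eqref{E:comp}, $\Phi$ maps the nonempty closed set $\{y\in X:|y|\le w\}$ into
itself. The fixed point therefore lies in this set, and
$\|y\|_\infty\le2e^{3rT}\|S_{-r}|f|\|_\infty\le c_r\|f\|_p$.
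\end{proof}

Let $\hat u$ be equal to $u_0$ for $t\le0$ and solve $\Hh\hat u=0$,
$\hat u(0)=u_0(\cdot,0)$, in $Q$. It is continuous on $\bar\Omega\times[-T,T]$.
We define
\[
 F:Y\times\M\to L^p(Q),\qquad F(y,m)=\Hh y+R(\hat u+y)-m*(\hat u+y).
\]
The solutions of \eqref{E:general} in $W(0,T)\cap C(\bar Q)$ are exactly the
functions $u=\hat u+y$ with $y\in Y$ and $F(y,m)=f$. As $Y$ is embedded in
$C(\bar Q)$, the map $F$ is a continuous polynomial. In particular it is of class
$C^\infty$, and
\begin{equation}\label{E:dF}
 \partial_yF(y,m)=L_{R'(\hat u+y),m}
\end{equation}
is an isomorphism at every point by Lemma \ref{L:key}. Differences have the same
form:
\[
 F(y,m)-F(\tilde y,m)=L_{a,m}(y-\tilde y),\qquad
 a=\int_0^1R'\big(\hat u+\tilde y+s(y-\tilde y)\big)\,ds\ge-r_0 .
\]
Hence \eqref{E:key} yields, for all $y,\tilde y\in Y$ and
$r\ge\max(r_0,\|m\|)$,
\begin{equation}\label{E:stab}
 \|y-\tilde y\|_\infty\le c_r\,\|F(y,m)-F(\tilde y,m)\|_p .
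\end{equation}

\begin{theorem}[Existence and uniqueness]\label{T:state}
For all $m\in\M$ and $f\in L^p(Q)$, problem \eqref{E:general} has a unique
solution $u\in W(0,T)\cap C(\bar Q)$. The norm $\|u\|_\infty$ is bounded on
bounded sets of $(m,f)$.
\end{theorem}

\begin{proof}
The map $F(\cdot,m)$ is injective by \eqref{E:stab}. Its range is open by
\eqref{E:dF} and the inverse function theorem. To see that the range is closed,
let $f_n=F(y_n,m)\to f$ in $L^p(Q)$. By \eqref{E:stab}, $(y_n)$ converges
uniformly. Therefore
\[
 \Hh y_n=f_n-R(\hat u+y_n)+m*(\hat u+y_n)
\]
converges in $L^p(Q)$. This means that $(y_n)$ has a limit $y$ in $Y$, and
$F(y,m)=f$. Since $L^p(Q)$ is connected, $F(\cdot,m)$ is onto. Finally,
\eqref{E:stab} with $\tilde y=0$ gives
$\|u-\hat u\|_\infty\le c_r\|f-R(\hat u)+m*\hat u\|_p$.
\end{proof}

In \cite[Thm.~1]{NST}, the history term
$U_g=\int_t^Tg(\tau)u_0(x,t-\tau)\,d\tau$ of \eqref{E:state} may be replaced by
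any $U\in L^p(Q)$. This is the case $m=m_g$, $f=\kappa(U-U_g)$.

\begin{remark}\label{R:W}
In \cite{NST}, the definition of $W(0,T)$ is printed with $L^2(\Omega)$ in place
of $H^1(\Omega)^*$. For the solution $u$ we have
\[
 \partial_tu\in L^2(Q)\quad\Longleftrightarrow\quad u_0(\cdot,0)\in H^1(\Omega).
\]
So the printed version holds for these initial values, cf.\
\cite[Thm.~2.5]{CMT}, and fails for all others. To verify this, expand in
orthonormal Neumann eigenfunctions with eigenvalues $\lambda_j\ge0$. The
coefficients of $y\in Y$ satisfy $y_j'+\lambda_jy_j=(\Hh y)_j$ and $y_j(0)=0$.
Multiplying by $y_j'$ and integrating, we get
$\|\partial_ty\|_2\le\|\Hh y\|_2<\infty$. On the other hand, if $b_j$ are the
coefficients of $u_0(\cdot,0)$, then
$\|\partial_t\hat u\|_2^2=\frac12\sum_j\lambda_j(1-e^{-2\lambda_jT})b_j^2$. This
is finite if and only if $\sum_j\lambda_jb_j^2<\infty$, that is,
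$u_0(\cdot,0)\in H^1(\Omega)$.
\end{remark}

\section{Optimization of a general kernel}

\subsection{Statement of the problem}

From now on $f=0$, and $u_m$ is the solution of \eqref{E:general}. In this
section $\kappa\in\R$ is fixed, and $G(g)=u_{m_g}$ is the solution of
\eqref{E:state}. Let $u_d,c_Q\in L^\infty(Q)$ with $c_Q\ge0$, let $\nu\ge0$, and
put
\[
 I(m)=\frac12\iint_Qc_Q\,(u_m-u_d)^2\,dxdt .
\]
The problem of \cite{NST} is
\[
 \min_{g\in\Cad}\ J(g)=I(m_g)+\frac\nu2\int_0^Tg^2\,d\tau,\tag{PG}
\]
where
\[
 \Cad=\Big\{g\in L^\infty(0,T):\ 0\le g\le\beta\ \text{a.e.},\
 \int_0^Tg\,d\tau=1\Big\}.
\]
We assume $\beta T\ge1$, which is equivalent to $\Cad\ne\emptyset$.

\subsection{Dependence of the state on the kernel}

\begin{theorem}[Differentiability]\label{T:diff}
The map $m\mapsto u_m$ is of class $C^\infty$ from $\M$ to
$W(0,T)\cap C(\bar Q)$. Its derivative in the direction $\eta\in\M$ is the unique
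$z\in Y$ with
\begin{equation}\label{E:lin}
 L_{R'(u_m),m}\,z=\eta*u_m .
\end{equation}
In particular, $G$ is of class $C^\infty$ on $L^\infty(0,T)$. With $u=G(g)$, the
derivative $z=G'(g)h$ is the unique solution in $W(0,T)\cap C(\bar Q)$ of
\[
 \partial_tz-\Delta z+R'(u)z+\kappa z
 =\kappa\int_0^tg(\tau)z(x,t-\tau)\,d\tau+\kappa\int_0^Th(\tau)u(x,t-\tau)\,d\tau
\]
with $\partial_nz=0$ on $\Sigma$ and $z=0$ for $t\le0$.
\end{theorem}

\begin{proof}
By \eqref{E:dF}, the implicit function theorem applies to $F(u_m-\hat u,m)=0$,
and differentiation of this identity gives \eqref{E:lin}. The map $g\mapsto m_g$
is continuous and affine, with derivative $h\mapsto\kappa h\,d\tau$.
\end{proof}

\subsection{Solvability of (PG)}

\begin{theorem}[Optimal kernel]\label{T:exist}
If $\beta T\ge1$, then {\rm(PG)} has a solution for every $\nu\ge0$.
\end{theorem}

\begin{proof}
The set $\Cad$ is nonempty, bounded, closed and convex in $L^2(0,T)$. So there
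is a minimizing sequence $(g_n)$ that converges weakly in this space to some
$\bar g\in\Cad$. Put $\bar u=G(\bar g)$ and insert this fixed function in the
equation for $g_n$. The residual is
\[
 e_n(x,t)=F(\bar u-\hat u,m_{g_n})(x,t)
 =\kappa\int_0^T(\bar g-g_n)(\tau)\,\bar u(x,t-\tau)\,d\tau .
\]
It tends to zero at every $(x,t)$ and is bounded by $2|\kappa|\|\bar u\|_\infty$.
By \eqref{E:stab} with $r=\max(r_0,2|\kappa|)$ and dominated convergence,
\[
 \|G(g_n)-\bar u\|_\infty\le c_r\|e_n\|_p\to0 .
\]
As the $L^2$ norm is weakly lower semicontinuous, $J(\bar g)\le\lim J(g_n)$.
\end{proof}

\subsection{Adjoint equation and first order conditions}

For $m\in\M$ and $u=u_m$, the adjoint equation is
\begin{equation}\label{E:adj}
\begin{aligned}
 -\partial_t\varphi-\Delta\varphi+R'(u)\varphi
 &=\int_{[0,T]}\varphi(x,t+\tau)\,dm(\tau)+c_Q(u-u_d)&&\text{in }Q,\\
 \partial_n\varphi&=0&&\text{on }\Sigma,\\
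 \varphi&=0&&\text{in }\Omega\times[T,2T].
\end{aligned}
\end{equation}
For $m=m_g$, the integral equals
$\kappa\int_0^Tg(\tau)\varphi(x,t+\tau)\,d\tau-\kappa\varphi(x,t)$.

\begin{lemma}\label{L:adj}
Problem \eqref{E:adj} has a unique solution $\varphi\in W(0,T)\cap C(\bar Q)$.
The function
\[
 \Psi_m(\tau)=\iint_Q\varphi(x,t)\,u_m(x,t-\tau)\,dxdt
\]
is continuous on $[0,T]$, and
\begin{equation}\label{E:dI}
 I'(m)\eta=\int_{[0,T]}\Psi_m\,d\eta\qquad\text{for all }\eta\in\M .
\end{equation}
\end{lemma}

\begin{proof}
The substitution $t\mapsto T-t$ turns \eqref{E:adj} into the linear equation of
Lemma \ref{L:key}, with $a(x,t)=R'(u(x,T-t))$ and the same $m$. This gives
existence and uniqueness. The function $\Psi_m$ is continuous because $u$ is
uniformly continuous.

Let $z$ solve \eqref{E:lin}. Since $z=0$ for $t\le0$ and $\varphi=0$ for
$t\ge T$, we have
$\int_0^T\langle\partial_tz,\varphi\rangle\,dt
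=-\int_0^T\langle\partial_t\varphi,z\rangle\,dt$ and
\[
 \iint_Q\varphi(x,t+\tau)z(x,t)\,dxdt=\iint_Q\varphi(x,t)z(x,t-\tau)\,dxdt,
 \qquad0\le\tau\le T .
\]
Testing \eqref{E:adj} with $z$ and using Fubini's theorem, we thus obtain
\[
 I'(m)\eta=\iint_Qc_Q(u-u_d)z=\iint_Q\varphi\,L_{R'(u),m}z
 =\iint_Q\varphi\,(\eta*u)=\int_{[0,T]}\Psi_m\,d\eta .\qedhere
\]
\end{proof}

In particular, for all $g,h\in L^\infty(0,T)$,
\begin{equation}\label{E:dJ}
 J'(g)h=\int_0^T(\nu g+\kappa\Psi_{m_g})\,h\,d\tau .
\end{equation}

\begin{theorem}[Necessary conditions]\label{T:opt}
Let $\bar g\in\Cad$ be a local solution of {\rm(PG)} in the sense of
$L^\infty(0,T)$. Put $\Psi=\Psi_{m_{\bar g}}$ and $d=\nu\bar g+\kappa\Psi$. Then
there is $\bar\mu\in\R$ such that, almost everywhere,
\begin{equation}\label{E:compl}
 \bar g=0\ \text{ where }d+\bar\mu>0,\qquad
 \bar g=\beta\ \text{ where }d+\bar\mu<0 .
\end{equation}
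Consequently, $\int_0^T(d+\bar\mu)(g-\bar g)\,d\tau\ge0$ for all measurable $g$
with $0\le g\le\beta$. If $\nu>0$, then
\[
 \bar g=\max\Big(0,\,\min\Big(\beta,\,-\frac{\bar\mu+\kappa\Psi}{\nu}\Big)\Big)
 \quad\text{a.e. in }(0,T).
\]
\end{theorem}

\begin{proof}
Let $-\bar\mu$ be the essential supremum of $d$ on $\{\bar g>0\}$. It is finite,
since $d$ is bounded and this set has positive measure. The first half of
\eqref{E:compl} holds by definition. If the second half fails, there is
$s<-\bar\mu$ such that both
\[
 B_-=\{\bar g<\beta,\ d<s\}\quad\text{and}\quad B_+=\{\bar g>0,\ d>s\}
\]
have positive measure. We move mass from $B_+$ to $B_-$ by
\[
 h=\frac{(\beta-\bar g)\one_{B_-}}{\int_{B_-}(\beta-\bar g)\,d\tau}
   -\frac{\bar g\,\one_{B_+}}{\int_{B_+}\bar g\,d\tau}.
\]
Then $\bar g+\varepsilon h\in\Cad$ for small $\varepsilon>0$, while \eqref{E:dJ}
gives $J'(\bar g)h<s-s=0$. This contradicts local optimality. The remaining
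assertions follow pointwise from \eqref{E:compl}.
\end{proof}

\section{Optimization of a step kernel}

Now the control is a triple $\theta=(\kappa,t_1,t_2)$ with $\kappa\in\R$ and
$0\le t_1<t_2\le T$. It determines the measure
\[
 m_\theta=\frac{\kappa}{t_2-t_1}\,\one_{[t_1,t_2]}\,d\tau-\kappa\,\delta_0 .
\]
Let $\Theta$ be the convex set of those triples for which $t_2-t_1\ge\ell_0$,
where $\ell_0\in(0,T]$ is given. The second problem of \cite{NST} is
\[
 \min_{\theta\in\Theta}\ J_S(\theta)=I(m_\theta)+\frac\nu2|\theta|^2 .\tag{PS}
\]
The map $\theta\mapsto m_\theta$ is not differentiable in the norm of $\M$, so
the chain rule does not apply. However, this map is locally Lipschitz, and that
is enough. Derivatives at $t_1=0$ or $t_2=T$ are understood as one-sided.

\begin{theorem}[Gradient of $J_S$]\label{T:step}
The function $J_S$ is differentiable at every $\theta=(\kappa,t_1,t_2)$ with
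$0\le t_1<t_2\le T$. With $\Psi=\Psi_{m_\theta}$, $\ell=t_2-t_1$ and
$\bar\Psi=\ell^{-1}\int_{t_1}^{t_2}\Psi\,d\tau$, we have
\begin{align*}
 \partial_{t_1}J_S&=\nu t_1+\frac\kappa\ell\big(\bar\Psi-\Psi(t_1)\big),\\
 \partial_{t_2}J_S&=\nu t_2-\frac\kappa\ell\big(\bar\Psi-\Psi(t_2)\big),\\
 \partial_\kappa J_S&=\nu\kappa+\bar\Psi-\Psi(0).
\end{align*}
\end{theorem}

\begin{proof}
Let $\theta'=(\kappa',t_1',t_2')$ tend to $\theta$. The indicator functions of
$[t_1,t_2]$ and $[t_1',t_2']$ have $L^1$ distance at most
$|t_1'-t_1|+|t_2'-t_2|$, so $\|m_{\theta'}-m_\theta\|=O(|\theta'-\theta|)$. Since
$I$ is Fr\'echet differentiable on $\M$, \eqref{E:dI} gives
\[
 I(m_{\theta'})-I(m_\theta)=P(\theta')-P(\theta)+o(|\theta'-\theta|),
\]
where
\[
 P(\theta')=\int_{[0,T]}\Psi\,dm_{\theta'}
 =\kappa'\left(\frac1{t_2'-t_1'}\int_{t_1'}^{t_2'}\Psi\,d\tau-\Psi(0)\right).
\]
Here $\Psi$ is a fixed continuous function. Hence $P$ is of class $C^1$, and its
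partial derivatives at $\theta$ give the three formulas.
\end{proof}

Inserting the definition of $\Psi$, we obtain the formulas of
\cite[Sect.~5]{NST}, where the abbreviation $\delta$ is to be read as $t_2-t_1$.
The optimality condition follows from the convexity of $\Theta$.

\begin{corollary}
Every local solution $\bar\theta$ of {\rm(PS)} satisfies
$\nabla J_S(\bar\theta)\cdot(\theta-\bar\theta)\ge0$ for all $\theta\in\Theta$,
with the gradient given by Theorem \ref{T:step}.
\end{corollary}

\end{document}
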